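# A Short Proof of the Asymptotic Delay Bounds for Multi-Stage Sequential Testing with Suitably Clustered Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-stage elimination algorithm of Vershinin, Cohen and Gurewitz, which identifies one of $H$ hypotheses by testing cluster representatives at threshold $\gamma=\log(H/\delta)$. We give a short, self-contained proof of their theorem on its mean delay as $\delta\to0$. If the representative of the true cluster gains on each rival at a finite positive mean rate, the mean stage length is asymptotic to $\gamma$ divided by the smallest rate. This follows from the law of large numbers, Fatou's lemma and one pathwise inequality.

We then derive their two bounds on the total delay for sufficiently small $\delta$. The upper bound requires a margin between clusters and a small error probability, as in their choice of clustering. The lower bound requires a factor $1-o(1)$ in one boundary case. Examples show that the restriction to small $\delta$, the error requirement and the exception cannot be deleted.

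## I. Introduction

In sequential hypothesis testing, a Decision-Maker (DM) collects samples until the evidence favors one hypothesis strongly enough. The cost of a reliable decision is the mean number of samples, also called the mean delay.

Wald [1] treated two hypotheses by stopping when the Log-Likelihood Ratio (LLR) leaves an interval. Armitage [2] treated several by waiting until one of them leads all its pairwise contests by a prescribed amount. The asymptotic delay of such multihypothesis tests was found by Baum and Veeravalli [3] and by Dragalin, Tartakovsky and Veeravalli [4]. The classical argument finds the almost sure limit of the normalized delay and then establishes uniform integrability. A more general argument, presented by Tartakovsky [5], combines a change of measure with a summable rate in the law of large numbers.

Chernoff [6] allowed the DM to choose among actions, each with its own sampling distribution. In this setting, Vershinin, Cohen and Gurewitz [7] cluster similar hypotheses, run an Armitage Test among the cluster representatives, and repeat inside the winning cluster. Their main result [7, Theorem 1] gives the mean length of a stage and bounds the total delay. Its proof invokes [4, Theorem 4.1] and counts stages. Their later work [8] studies related algorithms under a second-moment assumption on the LLRs.

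A complete proof must handle two effects of clustering. First, the true distribution need not be among the contestants, as it is in [4, Theorem 4.1]. The LLR increments can then have a lower tail with infinite variance, so exponential bounds and summable rates are unavailable. Second, an error can lead to a later stage with no drift at all.

In this paper, we give each block of samples a single score: the smallest gain of the correct representative over its rivals, capped at a constant. The scores are independent, and their sum cannot pass the threshold by more than that constant while the stage runs. Taking expectations gives the sharp upper estimate for a stage. The argument needs no uniform integrability of the delay, no overshoot estimate, no change of measure and no convergence rate. A separate short lemma covers the stages that follow an error, which the proof in [7] does not discuss.

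The ingredients have precedents. First-passage asymptotics for vector random walks with only first moments go back to Farrell [9], and we claim no priority for the underlying renewal limit. Truncation followed by Wald's identity is the textbook proof of the elementary renewal theorem [10]. Closest in technique is Ramdas [11, Section 3.5.1], who applies Wald's identity to bounded block factors for tests of a composite null; see also Degenne and Serré [12]. There the blocks are used to construct a test, whereas here they serve only to analyze a given one. Our contribution is the direct proof of the theorem of [7] by this route. It invokes no result of [3]–[12].

## II. System Model

### A. Notation

Logarithms are in base 2. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under hypothesis $H_i$, and $\mathbb E$ for expectation averaged over the prior. For $0<\delta<1$, put
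$$\gamma=\log\frac H\delta .$$
Asymptotic notation refers to $\delta\to0$ with the model and the clustering fixed.

### B. Model

The model is that of [7]. There are $H\ge2$ hypotheses, each with positive prior probability, and finitely many actions. Under $H_i$, each use of action $a$ gives an independent sample with a known density $f_i^a$, determined by a parameter vector $\theta_i(a)$. Let $D_{ij}(a)$ be the Kullback–Leibler divergence $\mathcal D_{KL}(f_i^a\Vert f_j^a)$. The assumptions are:

- **(A1)** Each $D_{ij}(a)$ is zero or exceeds a constant $\alpha>0$, and no action makes all of them zero.
- **(A2)** All divergences are at most $\beta<\infty$. Each action has constants $0<c_1\le c_2$ with $c_1D_{ij}(a)\le\|\theta_i(a)-\theta_j(a)\|_2^2\le c_2D_{ij}(a)$.
- **(A3)** Each pair $i\ne j$ has $D_{ij}(a)>0$ for some $a$.

We omit $a$ when it is fixed. By (A2), the distributions of one action have the same null sets, and two of them coincide exactly when their parameters do. Moreover, $\log(f_k/f_j)=\log(f_i/f_j)-\log(f_i/f_k)$ is $\mathbb P_i$-integrable, with mean
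$$\Delta\mathcal D_{ijk}=D_{ij}-D_{ik}.$$
The total number of samples is $N$, and the prior-averaged error probability is $p_e$.

## III. Sample Acquisition Policy

This section recalls the policy of [7] and spells out its requirements on the clustering.

### A. Per-Action Clustering

For each action $a$, fix $\varepsilon_a>0$ and join $i$ to $j$ when $\|\theta_i(a)-\theta_j(a)\|_2^2\le\varepsilon_a$. The connected components are the *clusters* of $a$. Small enough $\varepsilon_a$ give the version without clustering, in which only identical distributions are grouped. We assume throughout that any two hypotheses lie in different clusters of some action, since the algorithm could not separate them otherwise.

The theorem in [7] concerns appropriately chosen $\varepsilon_a$. The following conditions make this precise. Each is imposed on every action $a$, all $i,k$ in a common cluster, and all $j$ outside it.

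- **(C1)** $\Delta\mathcal D_{ijk}(a)\ge\varepsilon_a$.
- **(C2)** $\mathbb E_i\big[(f_j^a(X)/f_k^a(X))^s\big]\le1$, for a fixed $s>0$.

The choice in [7, Lemma 1] calls for (C1) and $p_e\le\delta$, and the latter is argued there through (C2) with $s=1$. We use these conditions only for the upper bound on $\mathbb E[N]$. Lemma 2 below shows that they can always be met.

### B. Multi-Stage Algorithm

Initially the *alive set* $U$ contains all hypotheses. While $|U|\ge2$, the DM performs a *stage*:

1. Among the actions whose clusters split $U$, choose one that maximizes the smallest parameter distance between alive hypotheses in different clusters. Ties are broken by a fixed rule.
2. From each cluster that meets $U$, take the smallest alive index as its representative. These representatives are the *contestants*.
3. Draw fresh samples $X_1,X_2,\dots$ with the chosen action, and put
$$L_{lj}(n)=\sum_{t=1}^n\log\frac{f_l(X_t)}{f_j(X_t)} .$$
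Stop as soon as some contestant $l$ has $L_{lj}(n)\ge\gamma$ for every other contestant $j$.
4. Intersect $U$ with the cluster of $l$.

The last survivor is declared true. There are at most $H-1$ stages. Given the past, the law of a stage depends only on the true index $i$ and on $U$. There are finitely many pairs $(i,U)$, so all asymptotic estimates for a stage are uniform over them.

## IV. Analysis

We begin with the main result. Let $U_r$ be the alive set at the start of stage $r$, and let $\tau_r$ be the length of that stage.

**Theorem 1** (cf. [7, Theorem 1]). *In the setting of Sections II and III, the following hold.*

**(a)** *For an alive set $U$, let $k$ be the contestant from the cluster of $H_i$. If $\Delta\mathcal D_{ijk}>0$ for every other contestant $j$, then*
$$\mathbb E_i[\tau_r\mid U_r=U]=(1+o(1))\max_{j\ne k}\frac{\log(H/\delta)}{\Delta\mathcal D_{ijk}},$$
*where the maximum is over contestants.*

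**(b)** *We have $\mathbb E[N]\ge(1-o(1))\gamma/\beta$. Unless the first action has $D_{ij}=\beta$ for all $i\ne j$, every sufficiently small $\delta$ satisfies*
$$\mathbb E[N]\ge\frac1\beta\log\frac H\delta .$$

**(c)** *Assume (C1). Assume also (C2), or merely $p_e=o(1/\gamma)$. Then every sufficiently small $\delta$ satisfies*
$$\mathbb E[N]\le\max_a\frac H{\varepsilon_a}\log\frac H\delta .$$

In [7], the last two inequalities are deduced from the asymptotic formula but printed without the restriction to small $\delta$ or the exception in (b). Section V shows that they are false without these qualifications.

*Proof.* Consider any stage under any true hypothesis $H_i$, and call its length $\tau$. Continue its sample sequence indefinitely, so that all thresholds use the same samples. Let $k$ be a contestant that minimizes $D_{ik}$. With $j$ ranging over contestants, put
$$M(n)=\min_{j\ne k}L_{kj}(n),\qquad \mu=\min_{j\ne k}\Delta\mathcal D_{ijk}\in[0,\beta].$$
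In part (a), this is the same $k$, we have $\mu>0$, and the claim is $\mathbb E_i\tau\sim\gamma/\mu$.

The law of large numbers, applied to the finitely many $L_{kj}$, gives
$$M(n)/n\to\mu\quad\text{almost surely and in }L^1. \tag{1}$$
The stopping rule gives
$$M(n)<\gamma\ \text{ for }n<\tau,\qquad |M(\tau)|\ge\gamma\ \text{ if }\tau<\infty, \tag{2}$$
because a win by $k$ means $M\ge\gamma$, and any other win forces $M\le-\gamma$.

*Lower estimate for a stage.* Let $c>\mu$. The variable $W=\sup_{n\ge0}(|M(n)|-cn)$ does not depend on $\gamma$, and it is almost surely finite by (1). By (2), $\tau\ge(\gamma-W)/c$. Apply Fatou's lemma to $\tau/\gamma$ and let $c\downarrow\mu$. With $1/0=\infty$, this gives
$$\liminf_{\gamma\to\infty}\frac{\mathbb E_i\tau}\gamma\ge\frac1\mu\ge\frac1\beta . \tag{3}$$

*Upper estimate for a stage.* Suppose $\mu>0$. Cut the samples into blocks of length $m$, and give block $b$ the score
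$$Y_b=\min\Big\{m\mu,\ \min_{j\ne k}\big[L_{kj}(bm)-L_{kj}((b-1)m)\big]\Big\}.$$
The scores are i.i.d. and integrable. By (1), $y_m=\mathbb E_i[Y_1]/m\to\mu$. Take $m$ large enough that $y_m>0$.

Every $L_{kj}$ gains at least the score in each block. So if the stage enters block $b$, that is, if $\tau>(b-1)m$, then (2) gives
$$Y_1+\dots+Y_b\le M((b-1)m)+m\mu\le\gamma+m\mu .$$
Applying this to the last block entered among the first $n$ yields the pathwise inequality
$$\sum_{b=1}^nY_b\,\mathbf 1\{\tau>(b-1)m\}\le\gamma+m\mu . \tag{4}$$
Each indicator depends only on earlier blocks, so it is independent of the score it multiplies. Take expectations and let $n\to\infty$:
$$\mathbb E_i\tau\le m\sum_{b\ge1}\mathbb P_i\big(\tau>(b-1)m\big)\le\frac{\gamma+m\mu}{y_m}. \tag{5}$$
Divide by $\gamma$, let $\gamma\to\infty$, and then let $m\to\infty$. Together with (3), this proves (a).

*Part (b).* Since $N\ge\tau_1$, (3) gives $\liminf\mathbb E_iN/\gamma\ge1/\beta$ for every $i$, which is the first claim. The priors are positive, so the second claim follows once this inequality is strict for one $i$.

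If all clusters of the first action are singletons, choose $i\ne j$ with $D_{ij}<\beta$. Then $\mu<\beta$, and (3) suffices.

Otherwise, let $i$ be the representative of a cluster with at least two members. Then $k=i$ and $\mu>0$, so the first stage ends almost surely by (5). It is won by $i$ unless $\inf_nM(n)\le-\gamma$, an event whose probability tends to zero by (1). A win by $i$ is followed by a second stage, so (3) gives $\liminf\mathbb E_iN/\gamma\ge2/\beta$.

*Part (c).* Put $\varepsilon=\min_a\varepsilon_a$. By (C1) and (a), a stage in which the true hypothesis is alive has mean length at most $(1+o(1))\gamma/\varepsilon$. For each $r$, the probability that stage $r$ is run after the true hypothesis has been eliminated is at most $p_e$. Such a stage has mean length $O(\gamma^2)$ by Lemma 1 below. Summing over $r\le H-1$ gives
$$\mathbb E[N]\le(1+o(1))\frac{(H-1)\gamma}\varepsilon+O(p_e\gamma^2).$$
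The last term is $o(\gamma)$, either by assumption or, under (C2), by Lemma 2 below. Hence the right side is eventually at most $H\gamma/\varepsilon$. ∎

It remains to prove the two lemmas used in (c). Neither relies on Theorem 1. The first combines the standard Fourier bound on concentration functions (Esseen [13]) with Stein's repeated-trials argument [14].

**Lemma 1.** *For every true hypothesis $H_i$ and every alive set, the stage length satisfies $\mathbb E_i\tau=O(\gamma^2)$.*

*Proof.* Fix distinct contestants $j,l$. Let $Z$ be an increment of $L_{jl}$, let $Z'$ be an independent copy, and let $\varphi$ be their characteristic function. The variable $Z$ is not constant, since $f_j$ and $f_l$ define different distributions with the same null sets as $f_i$. By Fatou's lemma,
$$\liminf_{t\to0}\frac{1-|\varphi(t)|^2}{t^2}=\liminf_{t\to0}\mathbb E_i\frac{1-\cos(t(Z-Z'))}{t^2}\ge\tfrac12\mathbb E_i(Z-Z')^2>0 .$$
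Thus $|\varphi(t)|\le e^{-\kappa t^2}$ near zero, for some $\kappa>0$.

The function $\int_{-1}^1(1-|t|)\cos(ty)\,dt=2(1-\cos y)/y^2$ is nonnegative, and it is at least $1/2$ for $|y|\le1$. Evaluate it at $y=(x+L_{jl}(n))/\gamma$ and take expectations. For large $\gamma$ and every real $x$,
$$\mathbb P_i\big(|x+L_{jl}(n)|<\gamma\big)\le2\int_{-1}^1|\varphi(t/\gamma)|^n\,dt\le2\gamma\sqrt{\frac\pi{\kappa n}} .$$
Choose $n=O(\gamma^2)$ so that this is at most $H^{-2}$ for each of the fewer than $H^2/2$ pairs.

Whatever the current LLRs are, after $n$ more samples they all have absolute value at least $\gamma$ with probability at least $1/2$. In that event the contestant with the largest likelihood meets the stopping rule. Hence $\mathbb P_i(\tau>bn)\le2^{-b}$ for all integers $b\ge0$, and $\mathbb E_i\tau\le2n$. ∎

The second lemma is the usual likelihood-ratio error bound. It uses Ville's inequality [15]: a nonnegative supermartingale started at 1 ever reaches a level $x>0$ with probability at most $1/x$.

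**Lemma 2.** *Under (C2), $p_e\le(H-1)(\delta/H)^s$. If $\varepsilon_a\le\min\{1,c_1\}\alpha$ for every action, then (C1) holds, (C2) holds with $s=1$, and any two hypotheses lie in different clusters of some action.*

*Proof.* As long as the true hypothesis $H_i$ survives, the alive sets follow a deterministic sequence. Along it, the representatives of its cluster face at most $H-1$ rivals in total, because a beaten rival is eliminated. A rival $j$ beats the representative $k$ only if $2^{sL_{jk}(n)}$ reaches $2^{s\gamma}$. By (C2), this process is a nonnegative supermartingale. Ville's inequality and a union bound give the first claim.

For the second, (A1) and (A2) show that distinct parameters have squared distance greater than $c_1\alpha\ge\varepsilon_a$. Each cluster therefore consists of identical distributions. It follows that $\Delta\mathcal D_{ijk}=D_{ij}>\alpha\ge\varepsilon_a$ and $\mathbb E_i[f_j/f_k]=1$. The last assertion is then (A3). ∎

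## V. Examples

These examples explain the qualifications in Theorem 1 and play no part in its proof. A discrete sample can be given a density, without changing any LLR, by coding it as an integer and adding independent uniform noise on $[0,1)$.

**Example 1 (the exception in (b)).** Take one action and two singleton clusters, with laws Bernoulli$(2/3)$ and Bernoulli$(1/3)$. Both divergences equal $\beta=1/3$, and the LLR has steps $\pm1$. For every integer $\gamma\ge2$, the gambler's ruin formula gives
$$\mathbb E[N]=3\gamma\,\frac{2^\gamma-1}{2^\gamma+1}<\frac\gamma\beta .$$

**Example 2 (small $\delta$ in (c)).** Let $0<p\le1/3$ and $q=p\,2^{-2/p}$. Take one action with the two laws $(p,q,1-p-q)$ and $(q,p,1-p-q)$, parameters $0$ and $1$, and $\varepsilon=1/2$. Both divergences equal $2(1-2^{-2/p})\in(1,2)$, and (C1) and (C2) hold.

The third letter leaves the LLR unchanged, so $\mathbb E[N]\ge1/(2p)$. For any given $\delta$, this exceeds $H\gamma/\varepsilon=4\gamma$ once $p<1/(8\gamma)$.

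**Example 3 (the error requirement in (c)).** There is a model with four hypotheses and two actions that satisfies (A1)–(A3) and (C1), yet has $\mathbb E[N]=\Omega(\gamma^{3/2})$. It is constructed in Appendix A. Thus the stage formula and the number of stages do not by themselves imply the upper bound.

## Appendix A: Construction for Example 3

Take hypotheses $H_0,\dots,H_3$ and $\varepsilon_1=\varepsilon_2=0.1$.

Action 1 has parameters $0,\,0.1,\,100,\,100$ and returns a pair $(G,V)$ of independent variables. The variable $G$ is normal with variance 1. Its mean is $0$ under $H_0,H_1$ and $g$ under $H_2,H_3$. The variable $V$ takes values in $\{1,2,\dots\}$, with mass proportional to $2^{-v}v^{-5/2}$ under $H_0$ and to $v^{-5/2}$ otherwise. The pair can be encoded as the scalar $V+1/(1+e^G)$.

Action 2 returns a normal variable with variance 1. Its means, which are also its parameters, are $4,\,0,\,-1,\,1$.

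Since $V$ has finite mean, all divergences are finite, and (A1)–(A3) hold for suitable constants. Action 1 has clusters $\{0,1\}$ and $\{2,3\}$, and action 2 has singleton clusters. Fix $g$ large enough that (C1) holds. The first stage uses action 1, with contestants $0$ and $2$.

Under $H_1$, the $n$th increment $Z_n$ of $L_{02}$ equals $-V_n$ plus an independent normal variable. Hence $\mathbb P_1(Z_1\le-2\gamma)=\Omega(\gamma^{-3/2})$. The event $\{\tau_1\ge n,\ Z_n\le-2\gamma\}$ forces contestant $2$ to win at time $n$, so these events are disjoint. By independence and (3),
$$\mathbb P_1(2\text{ wins the first stage})\ge\mathbb E_1[\tau_1]\,\mathbb P_1(Z_1\le-2\gamma)=\Omega(\gamma^{-1/2}).$$

After this error, action 2 is used on $\{2,3\}$. Under $H_1$, the LLR $L_{23}$ is a centered Gaussian random walk, with increment variance $\sigma^2$, say. The length $\tau$ of this stage has finite mean by Lemma 1, so Wald's second identity gives
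$$\sigma^2\,\mathbb E_1\tau=\mathbb E_1\big[L_{23}(\tau)^2\big]\ge\gamma^2 .$$
Multiplying the two estimates gives $\mathbb E_1[N]=\Omega(\gamma^{3/2})$. Since $H_1$ has positive prior probability, $\mathbb E[N]=\Omega(\gamma^{3/2})$ as well. ∎
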